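\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The possible shapes of the classical--quantum--entanglement trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsieh and Wilde described the trade-off between classical communication, quantum communication, and entanglement over a quantum channel by a regularized three-dimensional region. We determine which regions occur, to within four bits. The region of a finite-dimensional channel is convex and is closed under teleportation, super-dense coding, and entanglement distribution. It obeys one further law: super-dense coding can be run backwards on all classical bits in excess of the unassisted capacity. Conversely, every compactly generated region that contains the origin and obeys these laws, however large, lies within four bits of the region of an explicit channel.

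We also determine the possible gains from regularization. As a function of the prices of the three resources, the gain is continuous, is nonnegative, and vanishes when entanglement is free. Every such function is realized to within thirteen bits, with no gain at all where the function vanishes. In particular, the triple trade-off can require regularization when none of its two-resource faces does.

Finally, up to rescaling and an arbitrarily small relative error, the true unassisted classical--quantum trade-off and the one-shot region (at entanglement prices bounded away from zero) can be prescribed independently, subject only to inclusion.
\end{abstract}

\section{Introduction}

A noisy quantum channel can carry bits \cite{Holevo,SW} or qubits \cite{Devetak}, and shared entanglement can raise either rate \cite{BSST}. The three resources compete with one another. Devetak and Shor found the trade-off between bits and qubits \cite{DS}, Shor found the one between bits and ebits \cite{ShorCE}, and Devetak, Harrow, and Winter found the one between qubits and ebits \cite{DHW}. Hsieh and Wilde showed that these are three faces of a single region, generated by their classically-enhanced father protocol \cite{HW}.

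Their formula involves a limit over many channel uses. The limit can be dropped for erasure and Hadamard channels \cite{HW,BHTW,WH}. For the classical capacity alone, it can also be dropped whenever the output or the environment is a qubit \cite{AF}. In general it is needed for the quantum capacity \cite{DSS} and for the classical capacity \cite{Hastings}, where the gain can be unbounded \cite{CY,Wang} and need not be exhausted by any finite block \cite{Das}. Zhu \textit{et al.} constructed channels whose trade-offs require the limit although some of their individual capacities do not \cite{ZZS,ZZHS}.

These results concern particular channels or classes of channels, and they leave two general questions open. The first asks for the laws of the trade-off. Time-sharing and the three unit protocols turn achievable rate triples into new ones. Are there other rules valid for every channel? The second asks what the one-shot region reveals about the true one. The two agree when entanglement is free. Is there any other constraint on where they differ, or by how much?

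This article answers both questions up to additive constants that do not depend on the channel. There is one more law, and there are no others (Theorem~\ref{thm:shape}). The gain from regularization can be any continuous nonnegative function of the prices that vanishes at free entanglement (Theorem~\ref{thm:gain}).

We also prescribe the one-shot region and the true unassisted trade-off at the same time (Theorem~\ref{thm:pair}). For example, the Holevo information of a channel can be negligible compared with its quantum capacity, while its quantum and classical capacities are nearly equal. The main tool is a way of \textit{hiding} a channel. We encrypt its output and write the key on the output of a second, superadditive channel. The length of the key is matched to the regularized capacity of the second channel. Then the receiver can read the key when inputs are entangled across uses, and the key leaves almost no room for a message. The argument never needs to evaluate that capacity.

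One limitation should be stated at the outset. Theorem~\ref{thm:pair} bounds the true region from below at all prices, but we prove the matching upper bound only at the prices that describe unassisted communication.

The article is organized as follows. Section~\ref{sec:def} fixes notation, and Section~\ref{sec:main} states the theorems and some special cases. Section~\ref{sec:converse} proves that every channel obeys the laws. Section~\ref{sec:direct} builds a channel with a given region. Section~\ref{sec:hide} develops the hiding construction and proves the two theorems on regularization. Section~\ref{sec:ex} gives examples, and we close with open questions.

\section{Definitions and Notation}\label{sec:def}

All systems are finite-dimensional, logarithms are binary, and $x_+=\max\{x,0\}$. A channel $\N$ has input $A$, output $B$, and environment $Z$. An ensemble of pure states $\psi_x^{RA}$ produces a state $\sigma^{XRBZ}$ and the classically-enhanced father point
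\[
P(\sigma)=\bigl(I(X;B),\ \tfrac12 I(R;B|X),\ \tfrac12 I(R;Z|X)\bigr).
\]
The coordinates are the rates $C$ of classical communication, $Q$ of quantum communication, and $E$ of entanglement consumption. For $P=(C_0,Q_0,E_0)\in\mathbb{R}_+^3$, let $\Pi(P)$ be the set of $(C,Q,E)\in\mathbb{R}_+^3$ with
\begin{equation}\label{eq:poly}
\begin{aligned}
C+2Q&\le C_0+2Q_0,\\
Q-E&\le Q_0-E_0,\\
C+Q-E&\le C_0+Q_0-E_0.
\end{aligned}
\end{equation}
These are the triples reachable from $P$ by teleportation, super-dense coding, and entanglement distribution. The \textit{one-shot region} $\mathcal{C}^{(1)}(\N)$ is the closure of $\bigcup_\sigma\Pi(P(\sigma))$. Theorem~1 of \cite{HW} states that the capacity region $\mathcal{C}(\N)$ is the closure of $\bigcup_n\frac1n\mathcal{C}^{(1)}(\N^{\otimes n})$.

A \textit{price} is a point of the triangle $\Delta=\{(t,b):0\le b\le t\le1\}$. Averaging the left sides of (\ref{eq:poly}) with weights $1-t$, $b$, and $t-b$ gives
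\[
\ell_{t,b}(C,Q,E)=(1-b)C+(2-t)Q-tE .
\]
Thus $t$ is the price of an ebit. We often suppress $(t,b)$.

The support function of a region $\K$ is $h_\K=\sup_{P\in\K}\ell(P)$. For the regions considered here it determines $\K$, by convex separation. More generally, $h_\K\le h_{\K'}+\eta$ on $\Delta$ means that every point of $\K$ satisfies (\ref{eq:poly}), with each inequality relaxed by $\eta$, for some $P\in\K'$. This is our meaning of ``within $\eta$ bits.''

The support functions of $\mathcal{C}^{(1)}(\N)$ and $\mathcal{C}(\N)$ are
\begin{align*}
V^{(1)}_\N&=\sup_\sigma\bigl[(1-b)I(X;B)+I(R;B|X)-tH(R|X)\bigr],\\
V_\N&=\sup_n\tfrac1nV^{(1)}_{\N^{\otimes n}}.
\end{align*}
This is the dynamic capacity formula of \cite{WH} in different coordinates. Both functions are convex and Lipschitz on $\Delta$. The values $V_\N(1,0)$, $V_\N(1,1)$, and $V_\N(0,0)$ are the classical, quantum, and entanglement-assisted capacities. The last of these equals $V^{(1)}_\N(0,0)$ \cite{BSST}.

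We write $D(B|R)=\log|B|-H(B|R)$ for the \textit{entropy deficit}, and $D(B)$ when $R$ is trivial. Deficits are nonnegative, and $D(B|R)=D(B)+I(R;B)$. If part of an output is a uniformly distributed classical flag independent of $R$, then the deficit of the output is the average deficit given the flag.

Suppose that a random set $T\subseteq\{1,\dots,n\}$ contains each index with probability $\delta$. Then
\begin{equation}\label{eq:shearer}
\Ex\, D(B_T|R)\le\delta\, D(B_1\cdots B_n|R).
\end{equation}
Indeed, the chain rule and strong subadditivity give $D(B_T|R)\le\sum_{i\in T}D(B_i|RB_1\cdots B_{i-1})$.

\section{The Classification Theorems}\label{sec:main}

\begin{definition}
A convex set $\K\subseteq\mathbb{R}_+^3$ containing the origin is \textit{admissible} if it obeys the following two laws.
\begin{enumerate}
\item[(L1)] There is a compact generating set $\G\subseteq\mathbb{R}_+^3$ such that $\K=\bigcup_{P\in\G}\Pi(P)$.
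\item[(L2)] Let $c=\max\{C:(C,0,0)\in\K\}$. For every $x>0$,
\[
(c+2x,Q,E)\in\K\ \Longrightarrow\ (c,Q+x,E-x)\in\K .
\]
\end{enumerate}
\end{definition}

Convexity expresses time-sharing, and (L1) expresses the unit protocols. Law (L2) reverses super-dense coding: two bits become a qubit and an ebit, as long as the classical rate stays at or above the unassisted capacity. In Harrow's language \cite{Harrow}, all bits beyond that capacity can be made coherent.

\begin{theorem}\label{thm:shape}
For every channel $\N$, the regions $\mathcal{C}^{(1)}(\N)$ and $\mathcal{C}(\N)$ are admissible. Conversely, for every admissible $\K$ there is a channel $\N$ such that, on all of $\Delta$,
\[
h_\K-4\le V^{(1)}_\N\le V_\N\le h_\K+2 .
\]
\end{theorem}

The gain $V_\N-V^{(1)}_\N$ is continuous, nonnegative, and zero at $(0,0)$. Up to a constant, these are its only properties.

\begin{theorem}\label{thm:gain}
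Let $\gamma:\Delta\to[0,\infty)$ be continuous, with $\gamma(0,0)=0$. There is a channel $\N$ such that, on all of $\Delta$,
\[
\gamma-13\le V_\N-V^{(1)}_\N\le\gamma .
\]
In particular, $V_\N=V^{(1)}_\N$ exactly wherever $\gamma=0$.
\end{theorem}

Theorem~\ref{thm:gain} prescribes the difference between the two regions. The next theorem concerns the regions themselves.

\begin{theorem}\label{thm:pair}
Let $\K_1\subseteq\K_2$ be admissible, and let $\epsilon,t_0\in(0,1)$. There are arbitrarily large $\lambda$, each with a channel $\N$, such that
\begin{align}
|V^{(1)}_\N/\lambda-h_{\K_1}|&\le\epsilon&&\text{for }t\ge t_0,\label{eq:p1}\\
V_\N/\lambda&\ge h_{\K_2}-\epsilon&&\text{on all of }\Delta,\label{eq:p2}\\
V_\N/\lambda&\le h_{\K_2}+\epsilon&&\text{for }t=1.\label{eq:p3}
\end{align}
\end{theorem}

\subsection{Special Cases of the Theorems}

The three edges of $\Delta$ correspond to the three faces of an admissible region, as Lemma~\ref{lem:faces} below shows. The edge $t=1$ describes the unassisted face $E=0$. The edge $b=0$ describes Shor's face $Q=0$, and the edge $b=t$ describes the father face $C=0$.

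\subsubsection{Classical capacity with limited entanglement}
Let $C_\N(E)=\min_{0\le t\le1}[V_\N(t,0)+tE]$ be Shor's curve.

\begin{corollary}\label{cor:shor}
Let $f:[0,\infty)\to[0,\infty)$ be concave, nondecreasing, $1$-Lipschitz, and eventually constant. Some channel satisfies $f-4\le C_\N\le f+2$.
\end{corollary}

\begin{IEEEproof}
Put $x(E)=(f(E)-f(0))/2$. Take the convex hull of the points $(f(0),x(E),E-x(E))$, up to a value of $E$ at which $f$ has become constant. The region it generates is admissible by Lemma~\ref{lem:slab} below, and has $h(t,0)=\max_E[f(E)-tE]$. Apply Theorem~\ref{thm:shape}.
\end{IEEEproof}

\subsubsection{Superadditivity that needs all three resources}

\begin{corollary}\label{cor:three}
There is a channel for which $\mathcal{C}(\N)\ne\mathcal{C}^{(1)}(\N)$, although the two regions have exactly the same three faces.
\end{corollary}

\begin{IEEEproof}
Take $\gamma=400\,b(1-t)(t-b)$ in Theorem~\ref{thm:gain}. It vanishes on the edges of $\Delta$ and exceeds $13$ at the centroid.
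\end{IEEEproof}

Table~II of \cite{ZZHS} records that the triple region is single-letter whenever its faces $E=0$ and $Q=0$ are. Corollary~\ref{cor:three} shows that this implication fails for general channels. Likewise, $\gamma=60\,b(1-t)$ gives a channel with a single-letter quantum capacity whose father face is not single-letter, contrary to an entry in Table~I of \cite{ZZHS}. The results for Hadamard channels are unaffected, since they have a direct proof \cite{WH}.

\subsubsection{Unassisted communication}
By (\ref{eq:p1})--(\ref{eq:p3}), the one-shot and true Devetak--Shor regions can approximate the unassisted faces of any nested admissible pair, after rescaling. Take $\K_1=\Pi(0,0,0)$ and $\K_2=\Pi(0,1,0)$. The Holevo information is then at most $\epsilon\lambda$, while the quantum and classical capacities both lie in $[(1-\epsilon)\lambda,(1+\epsilon)\lambda]$.

\subsubsection{The largest possible gain per ebit}
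Take instead $\K_2=\Pi(0,\frac12,\frac12)$. The one-shot Shor curve is at most $\epsilon\lambda+t_0E$, whereas
\[
|C_\N(E)-E|\le\epsilon\lambda\qquad(0\le E\le\lambda).
\]
So the channel has negligible classical capacity, and the one-shot formula finds entanglement at these rates nearly worthless. In fact each ebit buys a full bit, which is the most that any channel allows.

\section{The Converse Proof}\label{sec:converse}

We first put (L2) in a more convenient form.

\begin{lemma}\label{lem:slab}
Let $\K$ be convex, contain the origin, and obey (L1). Then (L2) holds if and only if $\G$ can be chosen so that all its points have classical rate at most $c$. In that case $C+Q\le c+E$ throughout $\K$.
\end{lemma}

\begin{IEEEproof}
Assume (L2). Replace each generator $(c+2x,Q,E)$ with $x>0$ by $(c,Q+x,E-x)$. The new point lies in $\K$, and its polyhedron contains the old one. The new generating set is compact.

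Now assume that every generator $P=(C_0,Q_0,E_0)$ has $C_0\le c$. Then $C_0+Q_0-E_0\le c$. This is immediate if $Q_0\le E_0$, and otherwise it follows from $(C_0+Q_0-E_0,0,0)\in\Pi(P)$. Hence $C+Q\le c+E$ on $\K$.

Let $(c+2x,Q,E)\in\Pi(P)$. The last inequality gives $E\ge2x$, so $(c,Q+x,E-x)$ is nonnegative. It has the same first and third left sides in (\ref{eq:poly}) as the original point. Its second left side is
\[
Q-E+2x\le (C_0+Q_0-E_0)-c\le Q_0-E_0 .
\]
So it too lies in $\Pi(P)$.
\end{IEEEproof}

\begin{IEEEproof}[Converse part of Theorem~\ref{thm:shape}]
Let $\G_1(\N)$ be the closed convex hull of the points $P(\sigma)$. Let $\G_\infty(\N)$ be the closed convex hull of $\bigcup_n\frac1n\G_1(\N^{\otimes n})$. Both sets contain the origin and lie in $[0,\log|A|]^3$.

A labelled mixture of two ensembles averages $Q$ and $E$, and gives at least the average of $C$. Tensor products of ensembles add their points. Moreover, if $P_j\to P$ and $(C,Q,E)\in\Pi(P)$, then for each $\eta\in(0,1)$ the point $((1-\eta)C,(1-\eta)Q,E+\eta)$ eventually lies in $\Pi(P_j)$. It follows that $\G_1$ generates $\mathcal{C}^{(1)}(\N)$, that $\G_\infty$ generates $\mathcal{C}(\N)$, and that both regions are convex.

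Given $\sigma$, measure $R$ in a basis and append the outcome to $X$. The new ensemble has pure inputs, and $I(X;B)$ has not decreased. Thus $(I(X;B),0,0)$ belongs to the one-shot region. The same holds for every $\N^{\otimes n}$. So every generator of either region has classical rate at most the corresponding $c$, and Lemma~\ref{lem:slab} gives (L2).
\end{IEEEproof}

The operational reason for the last step is an observation of Hsieh and Wilde: in their protocol, the receiver decodes the classical message without touching his half of the entanglement \cite{HW}.

\begin{lemma}\label{lem:faces}
The faces $Q=0$, $C=0$, and $E=0$ of an admissible region determine, and are determined by, the restrictions of $h_\K$ to $b=0$, $b=t$, and $t=1$, respectively.
\end{lemma}

\begin{IEEEproof}
Super-dense coding moves any point to the face $Q=0$ and preserves $\ell_{t,0}$. Teleportation moves it to the face $C=0$ and preserves $\ell_{t,t}$. Entanglement distribution moves a generator with $Q\ge E$ to the face $E=0$ and preserves $\ell_{1,b}$. A generator with $Q<E$ and $C\le c$ has a smaller value of $\ell_{1,b}$ than $(c,0,0)$. So on each edge, $h_\K$ is attained on the corresponding face.

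For the other direction, the first two faces lie under concave nondecreasing functions of $E$. Their slopes are at most one, because $C\le c+E$ and $Q\le h_\K(1,1)+E$, with equality attained at $E=0$. On the third face, giving up a qubit yields at least one bit. Hence the stated prices supply all the supporting lines that are needed.
\end{IEEEproof}

\section{The Direct Construction}\label{sec:direct}

We build one channel for each generator and let the sender choose among them.

\subsection{Selecting Among Channels}

For a channel $\N$, define
\begin{align*}
W_\N&=\max_{\psi^{RA}}\bigl[(1-b)D(B)+I(R;B)-tH(R)\bigr]\\
&=(1-b)\log|B|\\
&\qquad+\max_{\rho^A}\bigl[bH(B)+(1-t)H(A)-H(Z)\bigr],
\end{align*}
and $W^\infty_\N=\sup_n\frac1nW_{\N^{\otimes n}}$. The function $W_\N$ is convex in the price and superadditive in the channel. It does not change if a maximally mixed system is appended to the output.

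The value $W_\N(1,1)$ is the maximal coherent information. The entropy $H(Z)$ is minimized by a pure input, for which it equals $H(B)$. Therefore
\[
W_\N(1,0)=D^*(\N):=\max_\rho D(B),
\]
and for every pure state on $RA$,
\begin{equation}\label{eq:slope}
D(B|R)\le D^*(\N)+H(R).
\end{equation}

The next lemma combines Shor's covariant extension \cite{ShorEq} with a switch, as in \cite{ZZS,ZZHS}.

\begin{lemma}\label{lem:select}
For any channels $\N_1,\dots,\N_m$ there is a channel $\N$, their \textit{selector}, such that for all $n$,
\[
V^{(1)}_{\N^{\otimes n}}=\max_{j_1,\dots,j_n}W_{\N_{j_1}\otimes\cdots\otimes\N_{j_n}} .
\]
\end{lemma}

\begin{IEEEproof}
Pad the outputs with maximally mixed systems so that they have a common dimension. The input space of $\N$ is $\bigoplus_{j,g}A_j$, where $g$ runs over the Weyl operators on the output. The channel measures $(j,g)$, applies $\N_j$, and conjugates by $g$. It does not report $(j,g)$.

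In any ensemble for $\N^{\otimes n}$, the sender may measure these labels herself and append them to $X$. By data processing, this does not decrease $I(RX;B)$, $I(X;B)$, or $I(R\rangle BX)$. So it does not decrease $\ell(P(\sigma))$. The bound $I(X;B)\le\log|B|-H(B|X)$ then proves ``$\le$.'' For ``$\ge$,'' fix the indices $j_i$ and an optimal input, and let $X$ be a uniformly random string of Weyl operators.
\end{IEEEproof}

A channel is \textit{Hadamard} if its complement can be obtained by measuring $B$ and preparing a state that depends on the outcome $Y$. Noiseless qubits, noiseless bits, and measurements with rank-one effects are Hadamard, as are their tensor products. We recall the additivity argument of \cite{BHTW,WH}.

\begin{lemma}\label{lem:had}
If $\N_1$ is Hadamard, then $W_{\N_1\otimes\N_2}=W_{\N_1}+W_{\N_2}$ for every $\N_2$.
\end{lemma}

\begin{IEEEproof}
Data processing gives
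\begin{align*}
H(A_1A_2)&\le H(A_1)+H(A_2|Y),\\
H(B_1B_2)&\le H(B_1)+H(B_2|Y),\\
H(Z_1Z_2)&\ge H(Z_1)+H(Z_2|Y).
\end{align*}
Insert these in the second expression for $W$.
\end{IEEEproof}

\subsection{Blocks}

A \textit{block} $\M$ has nonnegative integer parameters $a$, $w$, and $y\le z$. It is the tensor product of $a$ noiseless bit channels, $w$ noiseless qubit channels, and the following channel on $z$ qubits, which is omitted if $z=0$.

The channel applies a uniformly random Clifford unitary $U$ and measures in the computational basis, with outcome $Y$. It draws a uniform flag from $\{1,\dots,z\}$. If the flag exceeds $y$, it replaces $Y$ by a uniformly random string. It outputs $U$, the flag, and the string.

The outcome therefore survives with probability $y/z$. If $y=z$, the block is Hadamard. The use of a publicly announced random basis to suppress the classical capacity follows \cite{BDSS,SS}. Set
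\[
v_\M=(1-b)a+(2-t)w+(y-tz)_+ .
\]

\begin{proposition}\label{prop:block}
Every block satisfies $W_\M\ge v_\M$. Any blocks $\M_1,\dots,\M_n$ satisfy
\[
W_{\M_1\otimes\cdots\otimes\M_n}\le\sum_i(v_{\M_i}+1).
\]
\end{proposition}

\begin{IEEEproof}
A noiseless qubit has $W=2-t$. A noiseless bit has $H(Z)=H(B)\ge H(A)$, so $W=1-b$ because $b\le t$. By Lemma~\ref{lem:had} we may assume $a=w=0$. A maximally entangled input then gives the value $y-tz$, and a pure input gives a nonnegative value. This proves the lower bound.

For the upper bound, let $U$ be the list of unitaries and $T$ the set of surviving outcomes. Then $D(B|R)=\Ex\,D(Y_T|RU)$. Couple $T$ to a set $T'$ that contains each index with probability $t$, so that $\Pr\{i\in T\setminus T'\}=(y_i/z_i-t)_+$. Adjoining the classical variable $Y_i$ raises a deficit by an amount between $0$ and $z_i$. Hence (\ref{eq:shearer}) gives
\[
D(B|R)\le t\,D(Y_1\cdots Y_n|RU)+\sum_i(y_i-tz_i)_+ .
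\]
The Clifford group is a unitary $2$-design \cite{DCEL}. For any input, the mean collision probability of $Y_i$ is therefore at most $2/(2^{z_i}+1)$, and $H(Y_i|U_i)\ge z_i-1$. This remains true after conditioning on the other unitaries and the earlier outcomes. Also $I(R;Y_1\cdots Y_n|U)\le H(R)$, because the outcomes are classical. So $D(Y_1\cdots Y_n|RU)\le n+H(R)$. The claim follows because the objective in $W$ is at most $D(B|R)-tH(R)$.
\end{IEEEproof}

For $P=(C,Q,E)\in\mathbb{R}_+^3$, let $\M_P$ be the block with
\begin{align*}
a&=\lfloor C\rfloor,& w&=\lfloor(Q-E)_+\rfloor,\\
y&=\lfloor2\min\{Q,E\}\rfloor,& z&=\lfloor E+\min\{Q,E\}\rfloor .
\end{align*}
Without the rounding, $v_{\M_P}$ would equal
\[
u_P:=\max\{\ell(P),\ \ell(C,0,0)\}.
\]
With the rounding,
\begin{equation}\label{eq:round}
u_P-4\le v_{\M_P}\le u_P+1 .
\end{equation}

\begin{IEEEproof}[Direct part of Theorem~\ref{thm:shape}]
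Choose $\G$ as in Lemma~\ref{lem:slab}. Then $(C,0,0)\in\K$ for each generator $(C,Q,E)$, and so
\begin{equation}\label{eq:uh}
\max_{P\in\G}u_P=h_\K .
\end{equation}
This is the only place where (L2) is needed. Since $\G$ is bounded, there are finitely many distinct blocks $\M_P$ with $P\in\G$. Let $\N$ be their selector. Lemma~\ref{lem:select}, Proposition~\ref{prop:block}, and (\ref{eq:round}) give $V^{(1)}_\N\ge h_\K-4$ and $V^{(1)}_{\N^{\otimes n}}\le n(h_\K+2)$.
\end{IEEEproof}

\section{Hiding a Channel}\label{sec:hide}

We now modify a block so that the one-shot formula does not see it, while long codes can still use it. The construction has two ingredients, a jammer and a carrier.

\subsection{Jamming}

A \textit{jammer of rate $k=\log J$} on a system $B$ is a list of independent random unitaries $U_1,\dots,U_J$, each uniform on some finite set. We require that the expectation of the map
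\[
\mathcal{J}(\cdot)=\frac1J\sum_xU_x(\cdot)U_x^\dagger
\]
be completely depolarizing. To jam a channel, draw the list afresh in each use, apply $\mathcal{J}$ to the output, and give the list to the receiver. The index $x$ is the \textit{key}, and it is not revealed. By convention, leaving a channel alone counts as jamming at rate $0$.

\begin{proposition}\label{prop:jam}
For all $\epsilon>0$ and $d_0\ge2$ there is $m_0$ such that the following holds for $m\ge m_0$. Let each of $\Lambda_1,\dots,\Lambda_n$ be a tensor product of at most $m$ channels with output dimensions at most $d_0$. Suppose that
\[
D^*\Bigl(\bigotimes_{i\in T}\Lambda_i\Bigr)\le\sum_{i\in T}\kappa_i\quad\text{for all }T\subseteq\{1,\dots,n\}.
\]
If $\widetilde\Lambda_i$ is $\Lambda_i$ jammed at rate $k_i$, then
\[
D^*\Bigl(\bigotimes_i\widetilde\Lambda_i\Bigr)\le\sum_i\bigl[(\kappa_i-k_i)_++\epsilon m\bigr].
\]
\end{proposition}

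\begin{IEEEproof}
See Appendix~\ref{app:jam}.
\end{IEEEproof}

It is essential that $m_0$ depends neither on $n$ nor on the input dimensions.

\subsection{The Carrier}

\begin{proposition}\label{prop:carrier}
For all integers $K\ge2$ and $m\ge1$ there are channels $\Gamma_1,\dots,\Gamma_m$, each with output dimension $K$, such that
\begin{align}
D^*(\Gamma_1\otimes\cdots\otimes\Gamma_m)&\le m\log(1+10/K),\label{eq:c1}\\
D^*(\Gamma_j\otimes\Gamma_j)&\ge(\log K)/K\quad\text{for each }j.\label{eq:c2}
\end{align}
\end{proposition}

This proposition is not new in substance. It is the free-group construction of Collins and Youn \cite{CY}, in a finite-dimensional form like that of \cite{Wang}. Appendix~\ref{app:carrier} proves the version stated here.

Let $1/\delta\ge2$ be an integer. Follow each $\Gamma_j$ by an independent erasure: output a uniform flag in $\{1,\dots,1/\delta\}$, and replace the state by the maximally mixed state unless the flag is $1$. The \textit{carrier} $\Gamma$ is the tensor product of these $m$ erased channels. We call its output $G$ and set
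\[
\kappa=\sup_n\tfrac1nD^*(\Gamma^{\otimes n}).
\]

We need three facts about the carrier. First, both copies of $\Gamma_j$ in $\Gamma\otimes\Gamma$ survive with probability $\delta^2$, so (\ref{eq:c2}) gives
\begin{equation}\label{eq:kappa}
\kappa\ge\frac{\delta^2m\log K}{2K}.
\end{equation}
Second, if $R'$ purifies the input of a single use, then (\ref{eq:shearer}), (\ref{eq:slope}), and (\ref{eq:c1}) give
\begin{equation}\label{eq:oneuse}
D(G|R')\le\frac{15\,\delta m}{K}+\delta H(R')\le\frac{30\,\kappa}{\delta\log K}+\delta H(R').
\end{equation}
Third, $\Gamma$ is antidegradable because $\delta\le\frac12$. Hence $W_{\Gamma^{\otimes n}}(1,1)=0$.

\subsection{The Hidden Block}

\begin{proposition}\label{prop:hide}
Fix $t_0>0$ and a finite family of blocks. For arbitrarily large integers $r$, one can assign a channel $\widetilde\M$ to each block $\M$ in the family so that the following hold.
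\begin{enumerate}
\item[(a)] $W_{\widetilde\M}\le2r$ whenever $t\ge t_0$.
\item[(b)] $W^\infty_{\widetilde\M}\ge r(v_\M-1)$ on all of $\Delta$.
\item[(c)] If each $\N_i$ is either $\widetilde\M_i$ or $\M_i^{\otimes r}$, with $\M_i$ in the family, then at $t=1$,
\[
W_{\N_1\otimes\cdots\otimes\N_n}\le r\sum_i(v_{\M_i}+2).
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\textit{Parameters.} Let $d\ge2$ bound the input and output dimensions of the blocks. Choose $\delta\le\min\{t_0,\frac12,1/\log d\}$ with $1/\delta$ an integer. Then choose $K$ with $\delta\log K\ge120\log d$. Take the carrier with $m$ factors, and put
\[
r=\lfloor\kappa/(2\log d)\rfloor .
\]
By (\ref{eq:kappa}), $r\to\infty$ as $m\to\infty$, and the ratio $(m+r)/r$ stays bounded. We apply Proposition~\ref{prop:jam} with $m+r$ factors and $d_0=\max\{d,K/\delta\}$. For all large $m$, its error term is at most $r/2$, and $r\ge8$. Fix such an $m$. Since $\kappa\le4r\log d$, inequality (\ref{eq:oneuse}) becomes
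\begin{equation}\label{eq:oneuse2}
D(G|R')\le r+\delta H(R').
\end{equation}

\textit{Construction.} Let $A_0$ and $B_0$ be the input and output of $\M^{\otimes r}$. Then $|B_0|^2\le2^\kappa$. Choose a multiple $J$ of $|B_0|^2$ such that $k=\log J$ lies in $[\kappa,\kappa+1]$.

Let $S_1,\dots,S_J$ list the Weyl operators on $B_0$, each equally often. Let $S'_1,\dots,S'_J$ be independent uniformly random Weyl operators on $G$. The unitaries $S'_x\otimes S_x$ form a jammer of rate $k$. We define $\widetilde\M$ to be $\Gamma\otimes\M^{\otimes r}$ jammed in this way.

Write $\widetilde G$ for the jammed carrier output together with the list, and $\widetilde B_0$ for the encrypted block output. Put $\widetilde B=\widetilde G\widetilde B_0$.

\textit{Proof of (a).} The system $\widetilde B_0$ is maximally mixed and independent of $R$. Thus
\begin{align*}
D(\widetilde B|R)&=D(\widetilde G|\widetilde B_0R)\\
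&\le D(G|B_0R)\\
&\le D(G|A_0R)\\
&\le r+\delta\bigl(H(R)+r\log d\bigr).
\end{align*}
The first inequality conditions on the key and undoes the unitaries. The second is data processing. The third is (\ref{eq:oneuse2}), since $A_0R$ purifies the input of the carrier. For $t\ge t_0\ge\delta$ we obtain $D(\widetilde B|R)-tH(R)\le2r$.

\textit{Proof of (b).} Choose $n$ and a pure input of $\Gamma^{\otimes n}$ with $D(G^n)\ge n(\kappa-1)$. Independently, feed each of the $rn$ blocks with an optimizer for $W_\M$. Let $L$ denote the string of $n$ keys.

The operators $S'_x$ alone form a jammer of rate $k\ge\kappa$ on $G$. So Proposition~\ref{prop:jam} gives $D(\widetilde G^n)\le nr/2$. Given $L$ and the lists, the carrier output is a unitary rotation of its unjammed state. Hence $I(L;\widetilde G^n)=D(G^n)-D(\widetilde G^n)$, and
\[
H(L|\widetilde G^n)\le nk-n(\kappa-1)+nr/2\le n(2+r/2).
\]
The receiver therefore has little uncertainty about the keys. Since $L$ is classical,
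\begin{align*}
I(R;\widetilde B^n)&\ge I(R;\widetilde B^nL)-H(L|\widetilde B^n)\\
&\ge I(R;B_0^n)-n(2+r/2).
\end{align*}
Averaging over the keys raises the entropy by at most $nk$, so
\[
D(\widetilde B^n)\ge D(G^n)+D(B_0^n)-nk\ge D(B_0^n)-2n .
\]
Together these give $W^\infty_{\widetilde\M}\ge rW_\M-4-r/2\ge r(v_\M-1)$.

\textit{Proof of (c).} At $t=1$ we have $v_{\M_i}=(1-b)a_i+w_i$. This is affine in $b$, and $W$ is convex. It therefore suffices to treat $b=1$ and $b=0$.

At $b=1$, remove the jammers and the random replacement of measurement outcomes. Both are post-processing, so removing them cannot lower the coherent information. What remains is a product of carriers and Hadamard blocks. A classical output has nonpositive coherent information. Lemma~\ref{lem:had} and antidegradability then give the bound $r\sum_iw_i$.

At $b=0$, let $\Lambda_i$ be $\N_i$ without its jammer. Replacing a measurement outcome by a random string cannot raise a deficit, and a measurement without replacement has $D^*\le1$. By Lemma~\ref{lem:had}, the hypothesis of Proposition~\ref{prop:jam} holds with
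\[
\kappa_i=\begin{cases}r(a_i+w_i+1)+\kappa&\text{if }\N_i=\widetilde\M_i,\\ r(a_i+w_i+1)&\text{if }\N_i=\M_i^{\otimes r}.\end{cases}
\]
The jamming rate is at least $\kappa$ in the first case and is $0$ in the second. Hence $W(1,0)\le r\sum_i(a_i+w_i+\frac32)$.
\end{IEEEproof}

\subsection{Proofs of the Theorems on Regularization}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pair}]
Choose generating sets $\G^{1}$ and $\G^{2}$ for $\K_1$ and $\K_2$ as in Lemma~\ref{lem:slab}. Fix $s\ge5/\epsilon$. Apply Proposition~\ref{prop:hide} to the finitely many blocks $\M_{sP}$ with $P\in\G^1\cup\G^2$, and put $\lambda=rs$. Let $\N$ be the selector of
\[
\{\M_{sP}^{\otimes r}:P\in\G^1\}\cup\{\widetilde\M_{sP}:P\in\G^2\}.
\]
We use Lemma~\ref{lem:select}, (\ref{eq:round}), and (\ref{eq:uh}) throughout. Proposition~\ref{prop:block}, part (a), and $h_{\K_1}\ge0$ give
\[
\lambda h_{\K_1}-4r\le V^{(1)}_\N\le\lambda h_{\K_1}+2r\qquad(t\ge t_0).
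\]
Part (b) gives $V_\N\ge\lambda h_{\K_2}-5r$ on $\Delta$. Part (c) and $h_{\K_1}\le h_{\K_2}$ give $V_\N\le\lambda h_{\K_2}+3r$ at $t=1$. Dividing by $\lambda$ proves (\ref{eq:p1})--(\ref{eq:p3}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gain}]
We start from a channel whose gain is too large, and we cover the excess with Hadamard channels.

Choose a polynomial $\gamma_1$ with $\gamma-7\le\gamma_1\le\gamma-6$ on $\Delta$. Since $\gamma(0,0)=0$ and $b\le t$, there is $t_0>0$ such that $\gamma_1\le0$ for $t\le t_0$. Apply Proposition~\ref{prop:hide} to the block of four noiseless qubits, with $r\ge\max\gamma$, and call the result $\mathcal{F}$. By (a) and (b), the nonnegative function $g=W^\infty_\mathcal{F}-W_\mathcal{F}$ is at least $r$ for $t\ge t_0$. Hence $g\ge\gamma_1$ on all of $\Delta$.

Let $f_1=\mu(t^2+b^2)$, with $\mu>0$ so large that $f_1-\gamma_1$ is convex on $\Delta$. Put $f_2=W^\infty_\mathcal{F}+f_1-\gamma_1$. Each $f_i$ is a supremum of affine functions with bounded coefficients. Every affine function of the price equals $\ell(P)$ for a unique $P\in\mathbb{R}^3$. So there are bounded sets $\mathcal{S}_i\subseteq\mathbb{R}^3$ with $f_i=\sup_{P\in\mathcal{S}_i}\ell(P)$.

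Choose $P_0$ so that both sets $P_0+\mathcal{S}_i$ lie in the cone $\{C\ge0,\ Q\ge E\ge0\}$. For $P$ in this cone, $\M_P$ is Hadamard and $u_P=\ell(P)$. Let $\mathcal{H}_i$ be the finite family $\{\M_P:P\in P_0+\mathcal{S}_i\}$, and let $F_i=\max_{\M\in\mathcal{H}_i}W_\M$. Proposition~\ref{prop:block} and (\ref{eq:round}) give
\[
-4\le F_i-f_i-\ell(P_0)\le2 .
\]
Consequently the function $\xi=W^\infty_\mathcal{F}+F_1-F_2$ satisfies $|\xi-\gamma_1|\le6$, and so $\gamma-13\le\xi\le\gamma$.

Let $\N$ be the selector of $\{\mathcal{F}\otimes\M:\M\in\mathcal{H}_1\}\cup\mathcal{H}_2$. Lemmas~\ref{lem:select} and~\ref{lem:had} give the exact formulas
\begin{align*}
V^{(1)}_\N&=\max\{W_\mathcal{F}+F_1,\ F_2\},\\
V_\N&=\max\{W^\infty_\mathcal{F}+F_1,\ F_2\}.
\end{align*}
Their difference is $\min\{g,\xi_+\}$, which lies between $\gamma-13$ and $\gamma$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

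\subsection{A Region That No Channel Has}

Imagine a resource that converts up to $L$ ebits into as many transmitted bits and does nothing else. Its region is generated by the segment from the origin to $(L,0,L)$. This region is convex and closed under the unit protocols. But it has $c=0$, so (L2) would require the point $(0,L/2,L/2)$. That point has $\ell_{1/2,1/2}=L/2$, whereas the region has $h(\frac12,\frac12)=0$. Thus (L2) is independent of the other laws, and its violations can be arbitrarily large.

\subsection{The Faces Do Not Determine the Region}

Let $\K'=\Pi(2,3,1)$. Let $\K$ be generated by the convex hull of $(2,2,0)$, $(4,2,2)$, and $(0,4,2)$. Both regions have $c=4$, so both are admissible by Lemma~\ref{lem:slab}.

The right sides of (\ref{eq:poly}) are $(8,2,4)$ for the generator of $\K'$. They are $(6,2,4)$, $(8,0,4)$, and $(8,2,2)$ for the three generators of $\K$. The support functions therefore agree on every edge of $\Delta$, and the regions have the same three faces. At the centroid of $\Delta$, however, $h_\K=4$ and $h_{\K'}=14/3$. By Theorem~\ref{thm:shape}, every multiple of either region is realized to within four bits.

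\subsection{Time-Sharing Can Lose Almost Everything}

Hsieh and Wilde showed that their protocol beats time-sharing for the dephasing channel \cite{HW}. In general the advantage is unbounded. For $L\ge20$, apply Corollary~\ref{cor:shor} to
\[
f(E)=\min\{E,\ L+E/L,\ 2L\}.
\]
The resulting channel has classical capacity at most $2$. Its entanglement-assisted capacity lies between $2L-4$ and $2L+2$, and reaching it takes at least $L(L-6)$ ebits per use. With $L$ ebits per use, time-sharing between these two endpoints yields at most $2+(2L+2)/(L-6)\le5$ bits. Trade-off coding yields at least $L-4$.

\section{Conclusion}

Up to four bits, the classical--quantum--entanglement trade-off is governed by time-sharing, the three unit protocols, and the reversal of super-dense coding above the classical capacity. Up to thirteen bits, the gain from regularization is an arbitrary continuous nonnegative function of the prices that vanishes when entanglement is free. Two questions remain.

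\subsection{Prescribing Both Regions at All Prices}

We do not know whether (\ref{eq:p3}) can be extended to all $t\ge t_0$. The key fills the unassisted capacity of the carrier, but shared entanglement may open further room, and we have not shown that this room is negligible. The missing ingredient appears to be a carrier whose regularized Shor curve is nearly flat up to entanglement rates much larger than its classical capacity.

\subsection{Small Channels}

Our channels have large dimensions, and the carrier is obtained from an existence argument. The theorems say nothing about which regions occur in a fixed dimension. In particular, they do not decide whether Shor's curve is single-letter for the qubit depolarizing or amplitude damping channel.

\appendices

\section{Proof of Proposition~\ref{prop:jam}}\label{app:jam}

We first show that a bound on the deficit of a product channel implies nearly the same bound on a R\'enyi deficit. The proof uses low-degree approximations to a projector, as in work on area laws \cite{AKLV}. Closely related continuity statements for R\'enyi capacities underlie the strong converse theorems of Cheng and Tomamichel \cite{CT}.

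We use the following result of \cite{BCWZ}. There is a constant $c_0$ such that, for $2^{-n}\le\beta\le1/3$, some real polynomial $p$ of degree at most $c_0\sqrt{n\log(1/\beta)}$ satisfies $p(0)=1$ and $|p(j)|\le\beta$ for $j=1,\dots,n$.

Below, $\|\cdot\|_\alpha$ is the Schatten norm, $\alpha'=\alpha/(\alpha-1)$, and $H_2$ is the binary entropy.

\begin{lemma}\label{lem:renyi}
For all $\epsilon>0$ and $d_0\ge2$ there are $\alpha\in(1,2]$ and $n_0$ with the following property. If $\Lambda$ is a tensor product of $n\ge n_0$ channels with output dimensions at most $d_0$, then every output $\omega$ of $\Lambda$ satisfies
\[
|B|^{1/\alpha'}\|\omega\|_\alpha\le2\cdot2^{(D^*(\Lambda)+\epsilon n)/\alpha'} .
\]
\end{lemma}

\begin{IEEEproof}
Choose $\theta\in(0,\frac12)$ with $H_2(\theta)+2\theta\log d_0\le\epsilon/2$. Choose $\eta\in(0,\frac12)$ with $c_0\sqrt{2\eta}\le\theta$. Let $h=\log|B|-D^*(\Lambda)$ be the minimum output entropy.

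By convexity of the norm, we may assume that the input is pure. Then $\omega$ is the marginal of a unit vector $\psi^{BZ}$ in the range of $\Omega=\bigotimes_i\Omega_i$, where $\Omega_i$ projects onto the range of the $i$th Stinespring isometry.

Let $\Theta$ be the spectral projector of $\omega$ for the eigenvalues that are at least $2^{-h+\epsilon n}$. Its rank is at most $2^{h-\epsilon n}$. We claim that, for large $n$,
\begin{equation}\label{eq:tail}
\tr\omega\Theta\le2^{-\eta n}.
\end{equation}
Suppose not. The vector $\phi=\Theta\psi$ satisfies $\|\phi\|\le1$ and $\|\Omega\phi\|\ge\langle\psi|\phi\rangle>2^{-\eta n}$. Take the polynomial $p$ with $\beta=2^{-2\eta n}$, and put
\[
\phi'=p\Bigl(\sum_i(I-\Omega_i)\Bigr)\phi .
\]
Then $\|\phi'-\Omega\phi\|\le2^{-2\eta n}$.

The operator applied to $\phi$ is a sum of terms, each acting on at most $\theta n$ of the pairs $B_iZ_i$. So the $B$-marginal of $\phi'$ is supported on the span of the vectors obtained from the range of $\Theta$ by acting on at most $\theta n$ outputs. This span has dimension at most
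\[
2^{h-\epsilon n}\,2^{nH_2(\theta)}\,d_0^{2\theta n}\le2^{h-\epsilon n/2}.
\]
The $B$-marginal of $\Omega\phi/\|\Omega\phi\|$ is an output of $\Lambda$, and its weight outside this span is at most $2^{-2\eta n}$. Its entropy is therefore at most
\[
h-\epsilon n/2+1+2^{-2\eta n}\,n\log d_0 .
\]
This is less than $h$ once $n$ exceeds some $n_0(\epsilon,d_0)$. The contradiction proves (\ref{eq:tail}).

Now put $\alpha=1+\eta/\log d_0$. Since $h\le n\log d_0$,
\[
\tr\omega^\alpha\le2^{-(\alpha-1)(h-\epsilon n)}+2^{-\eta n}\le2\cdot2^{-(\alpha-1)(h-\epsilon n)} .
\]
Taking the $\alpha$th root proves the lemma.
\end{IEEEproof}

The remaining step is a mean-zero decomposition of the kind used for multipartite convex splitting \cite{CGB}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:jam}]
Take $\alpha$ and $n_0$ from Lemma~\ref{lem:renyi} with $\epsilon/2$ in place of $\epsilon$. Let $m\ge\max\{n_0,8\alpha'/\epsilon\}$. Add trivial factors so that each $\Lambda_i$ has exactly $m$ of them.

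For $1<\alpha\le2$, the Clarkson--McCarthy inequality \cite{McC} states that
\[
\|X+Y\|_\alpha^\alpha+\|X-Y\|_\alpha^\alpha\le2\bigl(\|X\|_\alpha^\alpha+\|Y\|_\alpha^\alpha\bigr).
\]
Iterating it and symmetrizing, we find that independent mean-zero random matrices satisfy
\[
\Bigl(\Ex\Bigl\|\sum_xX_x\Bigr\|_\alpha^\alpha\Bigr)^{1/\alpha}\le2\Bigl(\sum_x\Ex\|X_x\|_\alpha^\alpha\Bigr)^{1/\alpha}.
\]
Let $\mathcal{J}_i$ be the jamming map on the $i$th output, and let $\mathcal{E}_i$ completely depolarize that output. For a fixed matrix $X$ on all the outputs, take $X_x=U_xXU_x^\dagger-\Ex\,U_xXU_x^\dagger$. Then $\|X_x\|_\alpha\le2\|X\|_\alpha$, and so
\begin{equation}\label{eq:type}
\bigl(\Ex\|(\mathcal{J}_i-\mathcal{E}_i)X\|_\alpha^\alpha\bigr)^{1/\alpha}\le4\cdot2^{-k_i/\alpha'}\|X\|_\alpha .
\end{equation}
This also holds for an unjammed output, where $\mathcal{J}_i$ is the identity and $k_i=0$.

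Let $\omega$ be any output of $\bigotimes_i\Lambda_i$, and let $\widetilde\omega=(\bigotimes_i\mathcal{J}_i)\omega$. Write $\pi$ for a maximally mixed state. Expanding each $\mathcal{J}_i$ as $\mathcal{E}_i+(\mathcal{J}_i-\mathcal{E}_i)$ gives
\[
\widetilde\omega=\sum_T\Bigl(\bigotimes_{i\in T}(\mathcal{J}_i-\mathcal{E}_i)\Bigr)(\omega_T\otimes\pi_{T^c}).
\]
The lists are independent, so we may apply (\ref{eq:type}) once for each $i\in T$. For $T\neq\emptyset$, we then apply Lemma~\ref{lem:renyi} to $\omega_T$, which is an output of a product of $m|T|$ channels. The triangle inequality yields
\[
|B|^{1/\alpha'}\bigl(\Ex\|\widetilde\omega\|_\alpha^\alpha\bigr)^{1/\alpha}\le\prod_i\Bigl(1+8\cdot2^{(\kappa_i-k_i+\epsilon m/2)/\alpha'}\Bigr).
\]
The von Neumann entropy is at least the R\'enyi entropy of order $\alpha$. So the deficit of $\widetilde\omega$ is at most $\alpha'\log(|B|^{1/\alpha'}\|\widetilde\omega\|_\alpha)$. The lists are uniform flags, and so the deficit of the jammed output is the expected deficit of $\widetilde\omega$. By Jensen's inequality it is at most
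\[
\sum_i\bigl[(\kappa_i-k_i)_++\epsilon m/2+4\alpha'\bigr].
\]
Since $4\alpha'\le\epsilon m/2$, the proposition follows.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:carrier}}\label{app:carrier}

Let $g_1,\dots,g_K$ be the generators of a free group, acting in its left regular representation. We use two published results.

Haagerup's inequality for words of length two \cite{Haagerup} gives
\[
\Bigl\|\sum_{i\ne j}c_{ij}\,g_j^{-1}g_i\Bigr\|\le3\Bigl(\sum_{i\ne j}|c_{ij}|^2\Bigr)^{1/2}.
\]
It extends to matrix coefficients $a_{ij}$, with $\|a_{ij}\|$ in place of $|c_{ij}|$. To see this, replace a vector-valued function on the group by its pointwise norm.

The strong convergence theorem of Collins and Male \cite{CM} concerns independent Haar unitaries $U_1,\dots,U_K$ of size $N\to\infty$. It states that, almost surely, the norm of any fixed polynomial in the $U_i$ and $U_i^\dagger$ converges to the norm of the same polynomial in the $g_i$ and $g_i^{-1}$. As usual, this extends to matrix coefficients of a fixed size.

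The conjugates $\overline U_i$ are also independent Haar unitaries. Fix a coefficient size, and apply both results to a finite net on the unit sphere of coefficients. We obtain unitaries $V_i=U_i\oplus\overline U_i$ such that
\begin{equation}\label{eq:haag}
\Bigl\|\sum_{i\ne j}V_j^\dagger V_i\otimes a_{ij}\Bigr\|^2\le10\sum_{i\ne j}\|a_{ij}\|^2
\end{equation}
for all matrices $a_{ij}$ of that size. They define the channel
\[
\Gamma_0(\rho)=\frac1K\sum_{i,j}\tr(V_i\rho V_j^\dagger)\,|i\rangle\langle j| .
\]
Its complement applies a uniformly random $V_i$.

\begin{IEEEproof}[Proof of (\ref{eq:c2})]
Following \cite{HaydenWinter,Hastings}, give $\Gamma_0\otimes\Gamma_0$ the maximally entangled state between the $U$-summand of the first input and the $\overline U$-summand of the second. Each $V_i\otimes V_i$ fixes this state. The environment thus holds a mixture of pure states, one with weight $1/K$ and $K^2-K$ with weight $1/K^2$. Its entropy equals the output entropy and is at most $2\log K-(\log K)/K$.
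\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:c1})]
For a channel $\Lambda$, put $\nu(\Lambda)=\max_\rho\|\Lambda(\rho)\|_2$. For unit vectors $u$ and $v$, complete positivity gives
\[
\|\Lambda(|u\rangle\langle v|)\|_2^2\le\|\Lambda(|u\rangle\langle u|)\|_2\,\|\Lambda(|v\rangle\langle v|)\|_2 .
\]
Hence $\|\Lambda^\dagger(Y)\|\le\nu(\Lambda)\|Y\|_2$ for every matrix $Y$.

Given $\Lambda$, choose $\Gamma_0$ so that (\ref{eq:haag}) holds for matrices on the input of $\Lambda$. Regard an output $\omega$ of $\Gamma_0\otimes\Lambda$ as a $K\times K$ block matrix. Each diagonal block is an output of $\Lambda$ divided by $K$. So the diagonal blocks contribute at most $\nu(\Lambda)^2/K$ to $\|\omega\|_2^2$.

If $Y$ has zero diagonal blocks and $\|Y\|_2=1$, then
\[
|\tr Y\omega|\le\frac1K\Bigl\|\sum_{i\ne j}V_j^\dagger V_i\otimes\Lambda^\dagger(Y_{ji})\Bigr\|\le\frac{\sqrt{10}}{K}\,\nu(\Lambda).
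\]
So the off-diagonal blocks contribute at most $10\,\nu(\Lambda)^2/K^2$. Altogether,
\[
\nu(\Gamma_0\otimes\Lambda)^2\le\frac{1+10/K}{K}\,\nu(\Lambda)^2 .
\]
Starting from the trivial channel, choose $\Gamma_1,\dots,\Gamma_m$ one at a time in this way. The inequality $H(\omega)\ge-\log\|\omega\|_2^2$ then gives (\ref{eq:c1}).
\end{IEEEproof}

\end{document}
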